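\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CalH}{\mathcal{H}}
\newcommand{\CalF}{\mathcal{F}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\mdet}{m^{\mathrm{det}}}
\newcommand{\mnon}{m^{\mathrm{non}}}
\newcommand{\mada}{m^{\mathrm{ada}}}

\begin{document}
\title{Adaptive $L^p$ sampling\\ of Barron functions in high dimensions}
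\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of Fourier-analytic Barron functions of smoothness $\sigma\ge1$ on the $d$-dimensional unit cube from exact point samples, with the error measured in $L^p$, $2\le p<\infty$. For fixed $d$ the optimal rate is known up to logarithms, and it cannot be improved by choosing the sampling points adaptively.

We ask whether adaption remains useless when $d$ is large. For $p>2$ it does not. Up to logarithmic factors and arbitrarily small powers of $\eps$, the number of samples needed for error $\eps$ is
\[
  d\cdot\eps^{-p}\quad\text{without adaption,}\qquad
  d\cdot\eps^{-2}+\eps^{-p}\quad\text{with adaption and randomization.}
\]
The first bound applies to deterministic and to randomized algorithms, and all constants are independent of $d$. For large $p$, the gap between the two bounds can be almost quadratic.
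\end{abstract}

\section{Introduction}

Barron functions are superpositions of plane waves whose amplitudes have a finite moment of order $\sigma$. They were introduced, for $\sigma=1$, in \cite{Barron93,Barron94} as a class that neural networks can approximate and learn at rates independent of the input dimension $d$.

The optimal error $s_m$ of recovering such functions on the unit cube from $m$ point samples was determined by Voigtlaender \cite{V}. If the error is measured in $L^p$ with $p\ge2$, then
\begin{equation}\label{eq:V}
  m^{-\frac1p-\frac\sigma d}\lesssim s_m\lesssim [\ln(e+m)]^{(4+8\sigma/d)/p}\cdot m^{-\frac1p-\frac\sigma d}.
\end{equation}
He proved the same lower bound for randomized algorithms that draw all their points before seeing any function value. The constants in \eqref{eq:V} depend on $d$ in a way that is left open in \cite{V}.

There seems to be little reason to consider adaptive algorithms, which choose each point in view of the previous values. The unit ball of the Barron space is convex and symmetric, so that adaption reduces the error of deterministic algorithms by at most a factor of two (see \cite{KNU}). For randomized algorithms, the lower bound in \eqref{eq:V} survives adaption (Theorem~\ref{thm:lower}(a) with $k=d$). But the latter statement concerns a fixed dimension, while Barron functions are of interest mainly when $d$ is large. This leads to the following question.
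\begin{equation}\tag{$\ast$}\label{eq:question}
  \parbox{\dimexpr\linewidth-5em}{Can an adaptive choice of the sampling points reduce the price that one has to pay for the dimension, and if so, by how much?}
\end{equation}
We answer this question by determining the joint dependence of the number of samples on the dimension and the accuracy, both with and without adaption.

\subsection{Definition of the Barron space and of the algorithms}

Throughout, $\Omega=[-\frac12,\frac12]^d$ and $e_\xi(x)=e^{2\pi i\langle\xi,x\rangle}$.

\begin{definition}
For $\sigma\ge0$ and a complex measure $F$ on $\R^d$, let $[F]_\sigma:=\int(1+|\xi|)^\sigma\,d|F|(\xi)$. For $f:\Omega\to\R$ let
\[
  \|f\|_{B^\sigma}:=\inf\Big\{[F]_\sigma:\ f=\int e_\xi\,dF(\xi)\text{ on }\Omega\Big\},
  \qquad U^\sigma:=\{f:\|f\|_{B^\sigma}\le1\}.
\]
\end{definition}

\begin{remark*}
In \cite{V}, $F$ is required to have a density. This gives the same norm. Indeed, for $\delta>0$ there is $\varphi\in C_c^\infty(\R^d)$ with $\varphi=1$ near $0$ and $\|\widehat\varphi\|_{L^1}\le1+\delta$. Convolve $F$ with the Fourier transform of $\varphi(\cdot/T)$ and let $T\to\infty$.
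\end{remark*}

\begin{definition}
A \emph{randomized algorithm with $m\in\N$ samples} draws an element $\omega$ of a probability space, successively computes
\[
  x_i=x_i(\omega,y_1,\dots,y_{i-1})\in\Omega,\qquad y_i=f(x_i)\qquad(i=1,\dots,m),
\]
and returns $A_\omega(f)=T(\omega,y_1,\dots,y_m)\in L^p(\Omega)$. The maps $x_i$ and $T$ are measurable and otherwise arbitrary. The error of the algorithm is
\[
  E_p(A):=\sup_{f\in U^\sigma}\EE\,\|f-A_\omega(f)\|_{L^p(\Omega)}.
\]
The algorithm is \emph{non-adaptive} if the points $x_i$ depend only on $\omega$. We denote by $\mada(\eps,d)$ the least $m$ for which $E_p(A)\le\eps$ is possible. We write $\mnon(\eps,d)$ if only non-adaptive algorithms are admitted, and $\mdet(\eps,d)$ if in addition nothing depends on $\omega$.
\end{definition}

Clearly $\mada\le\mnon\le\mdet$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\sigma\ge1$ and $p\in[2,\infty)$. There is $C=C(p)>0$ such that for all $d\in\N$ and $\eps\in(0,1)$,
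\begin{align*}
  \mdet(\eps,d)&\le C\,\ln^3(ed/\eps)\cdot d\,\eps^{-p},\\
  \mada(\eps,d)&\le C\,\ln^C(ed/\eps)\cdot\big(d\,\eps^{-2}+\eps^{-p}\big).
\end{align*}
Conversely, for every $\gamma>0$ there are $c,\eps_0,d_0>0$, depending only on $\sigma,p,\gamma$, such that for all $d\ge d_0$ and $\eps\in(0,\eps_0)$,
\begin{align*}
  \mnon(\eps,d)&\ge c\,\eps^{\gamma}\cdot d\,\eps^{-p},\\
  \mada(\eps,d)&\ge c\,\eps^{\gamma}\cdot\Big(\frac{d}{\ln d}\,\eps^{-2}+\eps^{-p}\Big).
\end{align*}
\end{theorem}

\begin{remark*}
1) Ignoring the small factors, the optimal error with $m\ge d$ samples is
\[
  (d/m)^{1/p}\quad\text{without adaption},\qquad (d/m)^{1/2}+m^{-1/p}\quad\text{with adaption}.
\]
For $p>2$ and $m\ge d^{p/(p-2)}$, the adaptive algorithm therefore attains the error $m^{-1/p}$ up to a power of $\ln m$, with \emph{no dependence on the dimension at all}.

2) Let $p>2$, $d=\lceil\eps^{2-p}\rceil$ and $\eps\to0$. Then
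\[
  \mnon=(\mada)^{2-\frac2p+o(1)}.
\]
For instance, the $L^4$ error $d^{-1/2}$ requires $d^{3+o(1)}$ samples without adaption and $d^{2+o(1)}$ samples with adaption. Neither adaption nor randomization achieves this saving on its own.

3) The factor $\eps^\gamma$ cannot be dropped, because of the term $\sigma/d$ in \eqref{eq:V}.

4) The lower bounds hold for all $\sigma>0$. The upper bounds use $\sigma\ge1$, and we do not determine $\mada$ for $\sigma<1$. As in the definition of sampling numbers, only function values are counted. We make no claim about running time.
\end{remark*}

\begin{proof}
The upper bounds are Proposition~\ref{prop:det} and Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower} with $k$ so large that $k/(\sigma+k/p)\ge p-\gamma$ and $k/(\sigma+k/2)\ge2-\gamma/2$. In each of its three parts, take the largest $N$ for which the error bound exceeds $\eps$. Finally, note that $\ln(2dN)\lesssim\eps^{-\gamma/2}\ln d$.
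\end{proof}

\subsection{Discussion of related work}

\subsubsection{Results related to sampling of Barron functions}

The compressive sensing approach of \cite{V} has been extended to many other classes; see \cite{JUV,Moeller} and the survey \cite{KU}. Krieg \cite{KriegTract} used it to prove polynomial dependence on $d$ for periodic subclasses of the Wiener algebra. These upper bounds use non-adaptive points. For error $\eps$ in $L^p$ they take about $\eps^{-p}\ln|J|$ samples, up to logarithms in $\eps$, where $J$ is the set of admissible frequencies. In our setting $\ln|J|$ is roughly $d$. Our bound for $\mdet$ is thus the expected one, and we include it for completeness. The new statements are that this product is unavoidable for all non-adaptive algorithms, that adaption avoids it, and that the resulting bound is optimal.

\subsubsection{Results related to adaption}

Whether adaption can help randomized algorithms on convex symmetric classes was a long-standing problem. Heinrich \cite{H1,H2} showed that it can, using spaces with mixed norms $L_p(L_u)$. There the input is a matrix, and the algorithm first finds the important rows and then examines them. Examples with arbitrary linear information are given in \cite{KNW}; see also \cite{KNU}. The Barron space has no given system of rows, and the set on which a current approximation is poor is unknown and can be complicated.

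The closest analogue of Theorem~\ref{thm:main} that we know is due to Diakonikolas, Kane and Ma \cite{DKM}. They show that a single Gaussian halfspace of small mass $\mu$ can be learned from about $d+1/\mu$ membership queries, whereas about $d/\mu$ labels are needed if the points come from a random pool of polynomial size. Queries have also been used to recover functions of a few linear forms \cite{FSV}. Our upper bound holds for the whole Barron ball, without such a structural assumption.

\subsection{Proof techniques and structure of the paper}

The following example explains the result. Multiply a bump of volume $\eps^p$ in a few variables by a plane wave in the remaining variables. One needs $\eps^{-p}$ samples to find the bump, and $d$ samples \emph{inside} the bump to find the frequency. A non-adaptive algorithm has to place $d$ points at every possible location.

Section~\ref{sec:upper} turns this into an algorithm for general $f$.
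\begin{itemize}
\item We take about $\eps^{-p}$ uniform samples to find points where the current residual is large. From these \emph{seeds} we start about $d\eps^{-2}$ random walks, which stay in the set where the residual is large. Multiplying rare samples in this way is the idea of subset simulation \cite{AuBeck}, and our random levels are those of slice sampling \cite{Neal}.

\item The walks need not mix, and there may be far fewer than $d$ seeds. Chains started from few data points are analyzed in \cite{KLV} under a spectral assumption, which is not available here. We use only that after $J$ steps the law of a walk has a density bounded by $e^{O(J)}$. We show that the Fourier transforms of such densities behave as if the dimension were $J$ instead of $d$ (Lemmas~\ref{lem:spec} and~\ref{lem:rad}). This is in the spirit of Chang's lemma \cite{Chang}, but our bound concerns metric entropy and depends only logarithmically on the threshold.

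\item A rough residual forces long walks. We therefore split it into scales. At a scale that requires $J$ steps, the Fourier transform has total mass about $J^{-1/2}$ if $\sigma\ge1$, and this exactly compensates for the length of the walks. Finally we iterate on the residual, as in \cite{KriegMC}.
\end{itemize}

Section~\ref{sec:lower} contains the lower bounds. Two of them use hidden bumps, as in \cite{V}. The term $d\eps^{-2}$ is harder, since an exact real number might carry arbitrarily many bits. We construct a Gaussian perturbation \emph{inside} the Barron ball that limits every sample to logarithmically many bits, however the points cluster. The proof for $\mdet$ is given in Appendix~\ref{sec:app}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for closed Euclidean balls. For a measure $\nu$ we put $\widehat\nu(\xi)=\int e_\xi\,d\nu$. Functions on $\Omega$, or on a finite grid, are identified with measures by means of the uniform probability measure. The function $\Theta(\xi):=\int_\Omega e_\xi\,dx=\prod_j\frac{\sin\pi\xi_j}{\pi\xi_j}$ satisfies
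\begin{equation}\label{eq:Theta}
  |\Theta(\xi)|\le\exp\Big(-\sum_j\min\{1,\xi_j^2\}\Big),\quad\text{hence}\quad 1-\Theta(\xi)\ge\tfrac12\min\{1,|\xi|^2\}.
\end{equation}

Functions in $U^1$ are bounded by $1$ and $2\pi$-Lipschitz, so $U^1$ is totally bounded in $C(\Omega)$. We have $\|fg\|_{B^\sigma}\le\|f\|_{B^\sigma}\|g\|_{B^\sigma}$. If $\varphi\in C_c^\infty(\R^k)$ and $L:\R^d\to\R^k$ is affine and $N$-Lipschitz with $N\ge1$, then Fourier inversion gives
\begin{equation}\label{eq:bump}
  \|\varphi\circ L\|_{B^\sigma}\le C(\varphi,\sigma)\,N^\sigma .
\end{equation}
We freely use symmetrization and the Hoeffding, bounded differences and Marcinkiewicz--Zygmund inequalities; see \cite{BLM}.

\section{Upper bounds}\label{sec:upper}

Since $U^\sigma\subset U^1$, we may assume $\sigma=1$. In this section $p\in[2,\infty)$, $p'=p/(p-1)$, and $c,C$ denote positive constants that depend at most on $p$.

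\begin{proposition}\label{prop:det}
We have $\mdet(\eps,d)\le C\ln^3(ed/\eps)\,d\,\eps^{-p}$.
\end{proposition}

The proof is in Appendix~\ref{sec:app}. The rest of the section concerns the adaptive algorithm. It uses a frequency cutoff $R\ge3$ and an integer $M\ge2R$. We divide $\Omega$ into $M^d$ congruent cubes and sample only on the set $\Gamma$ of their midpoints. The norms $\|\cdot\|_q$ and the pairing of functions refer to the uniform probability measure on $\Gamma$.

\subsection{Fourier transforms of bounded densities}

\begin{lemma}\label{lem:spec}
Let $D\ge1$ and $\ell\ge2$ with $d,D\le e^\ell$. Let $\phi:\Omega\to\R$ satisfy $\|\phi\|_{L^1}\le1$ and $\|\phi\|_{L^\infty}\le e^D$. Then
\[
  \operatorname{Spec}(\phi):=\big\{\xi\in B(0,e^\ell):|\widehat\phi(\xi)|\ge e^{-\ell}\big\}
\]
can be covered by $\exp(CD\ell^3)$ balls of radius $16\sqrt\ell$.
\end{lemma}

\begin{proof}
Put $r_0=2\sqrt\ell$, $q=\lceil D\rceil$ and $k=C_1q\ell^2$, where $C_1$ is a large absolute constant. Let $T\subset\operatorname{Spec}(\phi)$ be a nonempty set with pairwise distances larger than $8r_0$. It is finite, and it suffices to show $|T|\le e^{k\ell}$.

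\medskip\noindent\textbf{Step 1 (A well-spread part of $T$):}
Choose a ball $B(z_0,r)$ with $r\ge r_0$ that maximizes $|T\cap B(z_0,r)|\cdot r^{-k}$. If $r\le4r_0$, this ball contains only one point of $T$, and comparison with $B(0,e^\ell)$ gives $|T|e^{-k\ell}\le1$. We assume $r>4r_0$ and derive a contradiction.

Let $\zeta,\zeta'$ be independent and uniform on $T\cap B(z_0,r)$. By maximality, $\zeta$ lies in any given ball of radius $r'\ge r/4$ with probability at most $(r'/r)^k$. For a unit vector $v$ and $a\in[0,1]$, the cap $\{\xi\in B(z_0,r):\langle v,\xi-z_0\rangle\ge ar\}$ is contained in $B(z_0+arv,r\sqrt{1-a^2})$. Hence
\[
  \PP\big(\langle v,\zeta-z_0\rangle\ge ar\big)\le e^{-ka^2/2}\qquad\text{for all }a\ge0 .
\]
Consequently the symmetric random vector $W=(\zeta-\zeta')/r$ satisfies
\begin{equation}\label{eq:W}
  \EE\,e^{\langle y,W\rangle}\le e^{C_0|y|^2/k}\quad(y\in\R^d),\qquad \PP(|W|\le\tfrac12)\le2^{-k},
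\end{equation}
with an absolute constant $C_0\ge1$.

\medskip\noindent\textbf{Step 2 (Sums do not concentrate):}
Let $S$ be the sum of $q$ independent copies of $W$. For $0\le\lambda\le k$, the Cauchy--Schwarz inequality and \eqref{eq:W} give
\begin{align*}
  \EE\,e^{-\lambda|y+W|^2}
  &\le e^{-\lambda|y|^2}\big(\EE\,e^{-4\lambda\langle y,W\rangle}\big)^{1/2}\big(\EE\,e^{-2\lambda|W|^2}\big)^{1/2}\\
  &\le\sqrt2\,e^{-\lambda/4}\,e^{-(\lambda-8C_0\lambda^2/k)|y|^2}.
\end{align*}
Apply this $q$ times, starting with $\lambda_0=k/(16C_0q)$. Each application lowers $\lambda$ by at most $\lambda_0/(2q)$, so $\lambda\ge\lambda_0/2$ throughout. Thus $\EE\,e^{-\lambda_0|S-z|^2}\le2^{q/2}e^{-q\lambda_0/8}$ for every $z\in\R^d$, and
\begin{equation}\label{eq:smallball}
  \PP\big(|S-z|\le\sqrt q/4\big)\le2^{q/2}\,e^{-k/(256C_0)} .
\end{equation}

\medskip\noindent\textbf{Step 3 (Sums from the spectrum do concentrate):}
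We use the moment argument known from additive combinatorics \cite{Shkredov}. Choose unimodular $c_\xi$ with $c_\xi\widehat\phi(\xi)=|\widehat\phi(\xi)|$, and let $g(x)=\EE[c_\zeta e_\zeta(x)]$. Then $\int_\Omega g\phi\ge e^{-\ell}$. By H\"older's inequality, and by expanding $|g|^{2q}$,
\[
  e^{-2q\ell}\le\int_\Omega|g|^{2q}|\phi|\le e^D\int_\Omega|g|^{2q}\le e^{q\ell}\,\EE\,|\Theta(rS)| .
\]
By \eqref{eq:Theta}, the event $\sum_j\min\{1,(rS_j)^2\}\le4q\ell$ therefore has probability at least $e^{-3q\ell}-e^{-4q\ell}\ge e^{-4q\ell}$. On this event, round all coordinates of $rS$ toward zero. We obtain $z\in\Z^d$ with at most $4q\ell$ nonzero entries, each of size at most $2qe^\ell$, and with $|rS-z|\le2\sqrt{q\ell}\le r\sqrt q/4$. There are at most $e^{Cq\ell^2}$ such vectors, where $C$ does not depend on $C_1$. Now \eqref{eq:smallball} yields
\[
  e^{-4q\ell}\le e^{Cq\ell^2}\,2^{q/2}\,e^{-C_1q\ell^2/(256C_0)},
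\]
which is false for large $C_1$.
\end{proof}

Inside each ball we use two known results. The first is the contraction principle \cite[Theorem~4.12]{LT}: for independent random signs $\theta_i$, bounded $T\subset\R^n$, and $1$-Lipschitz functions $\varphi_i:\R\to\R$ vanishing at $0$,
\[
  \EE\sup_{t\in T}\Big|\sum_i\theta_i\varphi_i(t_i)\Big|\le2\,\EE\sup_{t\in T}\Big|\sum_i\theta_it_i\Big| .
\]
The second is Talagrand's transportation inequality: for each probability density $\varrho$ on $\Omega$, there is a coupling of $X\sim\varrho$ with a uniform point $G\in\Omega$ such that $\EE|X-G|^2\le\int\varrho\ln\varrho$. This follows from the Gaussian case \cite{Talagrand}, where the constant is $2$, by applying the normal distribution function to each coordinate.

\begin{lemma}\label{lem:rad}
Let $D\ge1$ and $\ell\ge2$ with $d,D,n,R\le e^\ell$. Let $\phi_1,\dots,\phi_n:\Gamma\to\R$ satisfy $\|\phi_i\|_1\le1$ and $\|\phi_i\|_\infty\le e^D$. Then for every $w\in\R^n$,
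\[
  \EE\sup_{|\xi|\le R}\Big|\sum_{i=1}^n\theta_iw_i\widehat{\phi_i}(\xi)\Big|\le C\sqrt{D\ell^3}\,|w| .
\]
\end{lemma}

\begin{proof}
Extend $\phi_i$ to a step function on $\Omega$. This multiplies $\widehat{\phi_i}(\xi)$ by $\Theta(\xi/M)$, which is at least $1-\pi^2|\xi|^2/(6M^2)\ge\frac12$ for $|\xi|\le R$. We may therefore work with the step functions.

Outside $\bigcup_i\operatorname{Spec}(\phi_i)$ the sum is at most $e^{-\ell}\sum_i|w_i|\le|w|$. By Lemma~\ref{lem:spec}, the union is covered by $\exp(CD\ell^3)$ balls of radius $r=16\sqrt\ell$. Let $Z$ be the supremum over one such ball $B(\xi_0,r)$. Changing $\theta_i$ changes $Z$ by at most $2|w_i|$. By the bounded differences inequality and a union bound over the balls, it suffices to show $\EE Z\le C\sqrt{D\ell}\,|w|$.

The probability densities $\varrho_i=|\phi_i|+1-\|\phi_i\|_{L^1}$ satisfy $\int\varrho_i\ln\varrho_i\le2D$. Hence there are random points $X_i\sim\varrho_i$ and a \emph{single} uniform point $G$ such that $V_i=X_i-G$ satisfies $\EE|V_i|^2\le2D$ for all $i$; take the $X_i$ conditionally independent given $G$. With $b_i=e_{\xi_0}(X_i)\phi_i(X_i)/\varrho_i(X_i)$ we have $|b_i|\le1$ and
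\[
  \widehat{\phi_i}(\xi_0+\zeta)=\EE\big[e_\zeta(G)\,b_i\,e_\zeta(V_i)\big].
\]
The factor $e_\zeta(G)$ is unimodular and does not depend on $i$. Thus
\begin{align*}
  \EE Z&\le\EE\sup_{|\zeta|\le r}\Big|\sum_i\theta_iw_ib_ie_\zeta(V_i)\Big|\\
  &\le|w|+C\,\EE\sup_{|\zeta|\le r}\Big|\sum_i\theta_iw_i\langle\zeta,V_i\rangle\Big|
  \le|w|+Cr\sqrt D\,|w| .
\end{align*}
In the second step we applied the contraction principle to the real and imaginary parts of the $2\pi$-Lipschitz functions $t\mapsto w_ib_i(e^{2\pi it/w_i}-1)$, for $w_i\ne0$.
\end{proof}

\subsection{Recovery at a single scale}

For $t>0$, let $S\subset\{1,\dots,d\}$ contain each index independently with probability $1-e^{-t}$, and let $Z$ be uniform on $\Gamma$. Let $x^{S,Z}$ arise from $x\in\Gamma$ by replacing $x_j$ with $Z_j$ for $j\in S$. The law $P_t(x,\cdot)$ of $x^{S,Z}$ defines a semigroup of symmetric Markov kernels on $\Gamma$, and
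\begin{equation}\label{eq:mix}
  P_t(x,y)\le M^{-d}(1+Me^{-t})^d\le e\,M^{-d}\qquad\text{for }t\ge\ln(dM).
\end{equation}
With $X$ uniform on $\Gamma$ and $X'\sim P_t(X,\cdot)$, put
\[
  \osc_t(u):=\big(\EE|u(X)-u(X')|^p\big)^{1/p}.
\]
Let $\CalH(a)$ be the compact convex set of all functions $\operatorname{Re}\int e_\xi\,dH(\xi)$ on $\Gamma$, where $H$ is supported in $B(0,R)$ and $[H]_0\le a$. Distances to $\CalH(a)$ are measured in $\|\cdot\|_p$.

The next result is the core of the algorithm. Its first error term contains the dimension only through $\ell$.

\begin{proposition}\label{prop:scale}
Let $a>0$, $t\in(0,1]$, $n,N\in\N$ and $\ell\ge2$ with $d,M,n,N,1/t\le e^\ell$. There is a randomized adaptive procedure that evaluates a function $u:\Gamma\to[-4,4]$ at no more than $n+5N\ell/t$ points and returns $h\in\CalH(a)$ with
\[
  \EE\|u-h\|_p^p\le C\,\frac{a\ell^2}{\sqrt{tn}}\,\|u\|_p^{p/2}
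  +C\Big(a\sqrt{\frac{d\ell}{N}}+\osc_t(u)+\dist(u,\CalH(a))\Big)\|u\|_p^{p-1}.
\]
\end{proposition}

\begin{proof}
Let $\psi=|u|^{p-2}u$ and $J=2\lceil t^{-1}\ln(dM)\rceil\le5\ell/t$.

\medskip\noindent\textbf{Step 1 (The walk):}
Let $x\in\Gamma$ with $\psi(x)\ne0$. Draw a level $s$ uniformly from $(0,|\psi(x)|)$ and put $B_s=\{|\psi|>s\}$. Starting at $x$, perform $J$ steps of the following kind: at the current point $y$, propose a point according to $P_t(y,\cdot)$, and move there if and only if it lies in $B_s$. The walk \emph{succeeds} if at least $J/2$ proposals are accepted. Its \emph{output} is the signed point mass $\sign\psi(Y)\cdot\delta_Y$ at the endpoint $Y$ in case of success, and zero otherwise.

Let $\phi_x$ be the density of the expected output, and set $\phi_x=0$ if $\psi(x)=0$. Clearly $\|\phi_x\|_1\le1$. The kernel of an accepted step is dominated by $P_t$, and that of a rejected step by the identity. Hence the probability of accepting exactly the proposals in a given set $I$ and ending at $y$ is at most $P_{|I|t}(x,y)$. Summing over all $I$ with $|I|\ge J/2$ and using \eqref{eq:mix}, we get
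\begin{equation}\label{eq:dens}
  \|\phi_x\|_\infty\le e\cdot2^J\le e^{6\ell/t}.
\end{equation}

\medskip\noindent\textbf{Step 2 (The bias):}
Put $\widetilde\psi:=\EE\big[|\psi(X)|\,\phi_X\big]$ with $X$ uniform. We claim that
\begin{equation}\label{eq:bias}
  \|\psi-\widetilde\psi\|_{p'}^{p'}\le2p\,\|u\|_p^{p-1}\osc_t(u).
\end{equation}
Under the weight $|\psi(X)|$, the pair of starting point and level has the density $1_{B_s}(x)$ on $\Gamma\times(0,\infty)$. For fixed $s$, the walk has a symmetric kernel on $B_s$, so it preserves the measure with density $1_{B_s}$. Let $b_s$ be the density of its endpoint under this measure, restricted to the event of failure. Then $0\le b_s\le1_{B_s}$ and
\[
  \widetilde\psi=\sign\psi\cdot\int_0^\infty(1_{B_s}-b_s)\,ds,\qquad\text{so that}\qquad|\psi-\widetilde\psi|=\int_0^\infty b_s\,ds .
\]
Failure means more than $J/2$ rejections. By stationarity and Markov's inequality, $\|b_s\|_1\le2\,\PP(X\in B_s,\,X'\notin B_s)$. Since $0\le b_s\le1$, we have $(\int b_s\,ds)^{p'}\le p'\int s^{p'-1}b_s\,ds$ pointwise. Therefore
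\begin{align*}
  \|\psi-\widetilde\psi\|_{p'}^{p'}
  &\le2p'\int_0^\infty s^{p'-1}\,\PP\big(|\psi(X')|\le s<|\psi(X)|\big)\,ds\\
  &=2\,\EE\big(|u(X)|^p-|u(X')|^p\big)_+
  \le2p\,\EE\big[|u(X)|^{p-1}|u(X)-u(X')|\big],
\end{align*}
and H\"older's inequality gives \eqref{eq:bias}.

\medskip\noindent\textbf{Step 3 (Sampling):}
Evaluate $u$ at independent uniform seeds $x_1,\dots,x_n\in\Gamma$, and let $V=\frac1n\sum_i|\psi(x_i)|$. Run $N$ independent walks, each from a seed chosen with probability proportional to $|\psi(x_i)|$. Let the measure $\Lambda$ be $V/N$ times the sum of their outputs, with $\Lambda=0$ if $V=0$. This takes at most $n+NJ$ evaluations.

Given the seeds, $\Lambda$ has the mean $\overline\phi=\frac1n\sum_i|\psi(x_i)|\phi_{x_i}$, and $\overline\phi$ in turn has the mean $\widetilde\psi$. By symmetrization, \eqref{eq:dens} and Lemma~\ref{lem:rad}, applied with $D=6\ell/t$ and with $3\ell$ in place of $\ell$,
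\[
  \EE\sup_{|\xi|\le R}\big|(\overline\phi-\widetilde\psi)^\wedge(\xi)\big|\le C\ell^2(tn)^{-1/2}\,\|\psi\|_2 .
\]
Given the seeds, $\widehat\Lambda(\xi)$ is an average of $N$ independent terms that are bounded by $V$ and $\pi\sqrt d\,V$-Lipschitz in $\xi$. Hoeffding's inequality on a $(N\sqrt d)^{-1}$-net of $B(0,R)$ gives
\[
  \EE\sup_{|\xi|\le R}\big|(\Lambda-\overline\phi)^\wedge(\xi)\big|\le C\sqrt{d\ell/N}\,\|\psi\|_1 .
\]
We have $\|\psi\|_1\le\|u\|_p^{p-1}$. Since $|u|\le4$, we also have $\|\psi\|_2^2\le4^{p-2}\|u\|_p^p$. Thus $\Delta:=\sup_{|\xi|\le R}|(\Lambda-\widetilde\psi)^\wedge(\xi)|$ satisfies
\begin{equation}\label{eq:Delta}
  \EE\Delta\le C\ell^2(tn)^{-1/2}\|u\|_p^{p/2}+C\sqrt{d\ell/N}\,\|u\|_p^{p-1}.
\end{equation}

\medskip\noindent\textbf{Step 4 (Reconstruction):}
Let $h$ be the minimizer of $\frac1p\|h\|_p^p-\int h\,d\Lambda$ over $\CalH(a)$. It is unique and depends continuously on $\Lambda$. Let $h^*\in\CalH(a)$ be closest to $u$, and put $\beta=\|u-h^*\|_p\le\|u\|_p$. Define
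\[
  \mathcal B(v):=\tfrac1p\|v\|_p^p-\tfrac1p\|u\|_p^p-\langle\psi,v-u\rangle .
\]
The uniform convexity of $z\mapsto|z|^p$ gives $\mathcal B(v)\ge c\|v-u\|_p^p$, and H\"older's inequality gives $\mathcal B(h^*)\le C\beta\|u\|_p^{p-1}$. By the minimality of $h$,
\begin{align*}
  \mathcal B(h)-\mathcal B(h^*)&\le\int(h-h^*)\,d\Lambda-\langle\psi,h-h^*\rangle\\
  &\le2a\Delta+\|\psi-\widetilde\psi\|_{p'}\big(\|h-u\|_p+\beta\big).
\end{align*}
Young's inequality now yields
\[
  \|h-u\|_p^p\le C\big(a\Delta+\|\psi-\widetilde\psi\|_{p'}^{p'}+\beta\|u\|_p^{p-1}\big).
\]
Taking expectations and inserting \eqref{eq:bias} and \eqref{eq:Delta} completes the proof.
\end{proof}

\subsection{Upper bounds for adaptive algorithms}

We will apply Proposition~\ref{prop:scale} to differences $P_tr-P_{2t}r$. The next lemma supplies the two properties that this requires.

\begin{lemma}\label{lem:scales}
Let $t\in(0,1]$ and $v:\Gamma\to\R$.
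\begin{enumerate}
\item[(a)] For all $\tau>0$ we have $\osc_\tau(P_tv)\le2(\tau/t)^{1/p}\|v\|_p$.
\item[(b)] Suppose that $v=\int e_\xi\,dF(\xi)$ with $[F]_1\le3$. Then $P_tv$ has such a representation as well, and
\[
  \dist\big(v-P_tv,\ \CalH(C\sqrt{t\ln R})\big)\le C/R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operators $P_t$ have a common orthonormal eigenbasis, with eigenvalues $e^{-tk}$ for $k\in\{0,\dots,d\}$. For $p=2$ we have $\osc_\tau(w)^2=2\langle w,w-P_\tau w\rangle$, and $2e^{-2tk}(1-e^{-\tau k})\le\tau/t$. Thus the linear map $v\mapsto P_tv(X)-P_tv(X')$, where $X'\sim P_\tau(X,\cdot)$, has norm at most $\sqrt{\tau/t}$ on $L^2$. Its norm on $L^\infty$ is at most $2$. Apply the Riesz--Thorin theorem.

(b) Let $\xi_S$ agree with $\xi$ on $S$ and vanish elsewhere. The first claim follows from $e_\xi(x^{S,Z})=e_{\xi_S}(Z)\,e_{\xi-\xi_S}(x)$. For the second, write
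\begin{equation}\label{eq:atom}
  e_\xi(x)-e_\xi(x^{S,Z})=e_\xi(x)\,(1-e^{-2\pi iz}),\qquad z=\langle\xi_S,x-Z\rangle .
\end{equation}
Fix $\xi$ and $S$, and put $b=\sqrt{2p\ln R}\,|\xi_S|$. For independent uniform $x,Z\in\Gamma$, Hoeffding's inequality gives $\PP(|z|>b)\le2R^{-p}$. Fix $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. If $0<b\le1$, we multiply \eqref{eq:atom} by $\chi(z/b)$. This changes it by at most $4/R$ in the $L^p$ norm with respect to $(x,Z)$.

The modified function equals $b\,e_\xi(x)\,\kappa_b(z/b)$, where $\kappa_b(y)=\chi(y)(1-e^{-2\pi iby})/b$. The functions $\kappa_b$ have a common compact support, and each of their derivatives is bounded uniformly in $b$. Hence $\kappa_b(y)=\int k_b(s)e^{2\pi isy}\,ds$ with $\int(1+|s|)|k_b(s)|\,ds\le C$. As a function of $x$, the modified function is therefore a superposition of the waves $e_{\xi+s\xi_S/b}$. Since $|\xi_S|\le b$, its representing measure $H$ satisfies
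\[
  [H]_0\le Cb,\qquad[H]_1\le C(1+|\xi|).
\]
If $b=0$ or $b>1$, these bounds hold for \eqref{eq:atom} without any modification.

Now average over $S,Z$ and integrate against $F$. As $\EE b\le C\sqrt{t\ln R}\,|\xi|$, we obtain a measure with $[\cdot]_0\le C\sqrt{t\ln R}$ and $[\cdot]_1\le C$. By Minkowski's inequality it represents a function within distance $12/R$ of $v-P_tv$. Removing the frequencies outside $B(0,R)$ costs another $C/R$. Finally, take real parts.
\end{proof}

\begin{theorem}\label{thm:upper}
We have $\mada(\eps,d)\le C\ln^C(ed/\eps)\,(d\eps^{-2}+\eps^{-p})$.
\end{theorem}

\begin{proof}
It suffices to reach the error $C\eps$.

\medskip\noindent\textbf{Step 1 (Parameters):}
Let $\ell=\max\{\ell_0,\ln(ed/\eps)\}$, where $\ell_0=\ell_0(p)\ge2$ is fixed in Step~2. Put
\[
  \eta=\ell^{-p-1},\qquad R=(\eta\eps)^{-1},\qquad M=\lceil2R\sqrt d\,\rceil,\qquad Q=\lceil\eta^{-2}\rceil .
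\]
Let $t_j=2^{-j}$ for $0\le j\le L$, where $L\le C\ell$ is minimal with $t_L\le\eta^2\eps^2/\ell$. Put
\[
  a_j=C_2\sqrt{t_j\ell},\qquad n=\lceil\eta^{-p-2}\ell^5\eps^{-p}\rceil,\qquad N_j=\lceil\eta^{-2}\ell^2\,t_j\,d\,\eps^{-2}\rceil,
\]
with a sufficiently large $C_2=C_2(p)$. The number that is rounded up in $N_j$ is at least $1$. All of $d,M,n,N_j$ and $(\eta^pt_j)^{-1}$ are at most $e^{C\ell}$. We may thus use Proposition~\ref{prop:scale} with $C\ell$ in place of $\ell$. Until $\ell_0$ is fixed, no constant depends on it.

\medskip\noindent\textbf{Step 2 (One round):}
Let $f\in U^1$ be the input and $g\in U^1$ a known approximation. Put $r=f-g$ and $\rho=\|r\|_p+\eps$. Define
\[
  u_0=P_1r,\qquad u_j=P_{t_j}r-P_{2t_j}r=P_{t_j}(I-P_{t_j})r\quad(1\le j\le L).
\]
Then $\sum_ju_j=P_{t_L}r$. Since $r$ has a representing measure with $[F]_1\le3$, Lemma~\ref{lem:scales} gives
\begin{equation}\label{eq:uj}
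  \Big\|r-\sum_ju_j\Big\|_p\le C\eta\eps,\qquad
  \dist(u_j,\CalH(a_j))\le C\eta\eps,\qquad
  \osc_{\eta^pt_j}(u_j)\le4\eta\|r\|_p .
\end{equation}
For the first bound we used that functions in $\CalH(a)$ are bounded by $a$. For $j=0$, the second bound follows by truncating the frequencies.

We cannot evaluate $u_j$. We therefore replace each term $P_tr$ in its definition by $x\mapsto\frac1Q\sum_{i=1}^Qr(x^{S_i,Z_i})$, where the independent pairs $(S_i,Z_i)$ are drawn once and then kept fixed. The resulting function $\widetilde u_j:\Gamma\to[-4,4]$ can be evaluated exactly from $2Q$ values of $f$. The Marcinkiewicz--Zygmund inequality, applied for each $x$ and then averaged over $x$, shows
\[
  \EE\|\widetilde u_j-u_j\|_p^p\le CQ^{-p/2}\|r\|_p^p\le C\eta^p\rho^p .
\]
By \eqref{eq:uj}, the $p$-th moments of $\dist(\widetilde u_j,\CalH(a_j))$ and $\osc_{\eta^pt_j}(\widetilde u_j)$ are therefore at most $C\eta^p\rho^p$. Moreover, $\EE\|\widetilde u_j\|_p^p\le C\rho^p$.

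Apply Proposition~\ref{prop:scale} to $\widetilde u_j$ with the parameters $a_j$, $\eta^pt_j$, $n$, $N_j$, and call the result $h_j$. Our choices ensure
\[
  \frac{a_j\ell^2}{\sqrt{\eta^pt_jn}}\le C\eta\,\eps^{p/2},\qquad a_j\sqrt{\frac{d\ell}{N_j}}\le C\eta\,\eps .
\]
By H\"older's inequality, it follows that $\EE\|\widetilde u_j-h_j\|_p^p\le C\eta\rho^p$. Hence $h=\sum_jh_j$ satisfies
\[
  \big(\EE\|r-h\|_p^p\big)^{1/p}\le C(L+2)\,\eta^{1/p}\rho\le C\ell^{-1/p}\rho\le\rho/8,
\]
if we fix $\ell_0$ large enough.

Take a finite subset of $U^1$ that is an $\eps/4$-net in $C(\Omega)$, and let $g'$ be its first element closest to $g+h$ in $\|\cdot\|_p$. Then $\|f-g'\|_p\le2\|r-h\|_p+\eps/4$, and so
\begin{equation}\label{eq:contract}
  \big(\EE\|f-g'\|_p^p\big)^{1/p}\le\tfrac14\|f-g\|_p+\tfrac\eps2 .
\end{equation}

\medskip\noindent\textbf{Step 3 (Completing the proof):}
Start with $g=0$ and perform $\lceil\ell\rceil$ rounds with fresh randomness. By \eqref{eq:contract}, the final $g$ satisfies $(\EE\|f-g\|_p^p)^{1/p}\le4^{-\ell}+\eps\le2\eps$. Since $f-g$ is $4\pi$-Lipschitz, passing from $\Gamma$ to $\Omega$ adds at most $2\pi\sqrt d/M\le C\eps$ to the error. The number of samples is at most
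\[
  \lceil\ell\rceil\cdot2Q\cdot\sum_{j=0}^L\Big(n+\frac{CN_j\ell}{\eta^pt_j}\Big)\le C\ell^C\big(\eps^{-p}+d\eps^{-2}\big),
\]
because the factor $t_j$ in $N_j$ cancels.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\sigma>0$ is arbitrary. We prove the following result.

\begin{theorem}\label{thm:lower}
Let $p\in[2,\infty)$ and $k\in\N$. There is $c=c(\sigma,p,k)>0$ such that for all $N\in\N$, all $d\ge k$ and every randomized algorithm $A$ with $m$ samples, the following hold.
\begin{enumerate}
\item[(a)] If $m\le N^k/2$, then $E_p(A)\ge cN^{-\sigma-k/p}$.
\item[(b)] If $d\ge2k+4$, $A$ is non-adaptive and $m\le dN^k/8$, then $E_p(A)\ge cN^{-\sigma-k/p}$.
\item[(c)] If $d\ge2k+4$ and $m\le c\,dN^k/\ln(2dN)$, then $E_p(A)\ge cN^{-\sigma-k/2}$.
\end{enumerate}
\end{theorem}

\subsection{Preparations}

We first construct a family with summable Barron norms that can imitate any band-limited function on any $m$ points. It is essential that the bound on the coefficients does not depend on the distances between the points.

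\begin{lemma}\label{lem:noise}
Let $d,m\in\N$ and $R\ge1$. There is a countable family $(\phi_\iota)$ of real functions with $\sum_\iota\|\phi_\iota\|_{B^\sigma}\le1$ that has the following property. If $f=\int_{B(0,R)}e_\xi\,dF(\xi)$ is real on $\Omega$ with $[F]_0\le1$, and if $x_1,\dots,x_m\in\Omega$, then there is a real sequence $b$ with
\[
  \|b\|_{\ell^2}\le(2dmR)^{C(\sigma)}\qquad\text{and}\qquad f(x_i)=\sum_\iota b_\iota\phi_\iota(x_i)\quad(i=1,\dots,m).
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{polynomial} if it is at most $(2dmR)^{C(\sigma)}$. By rescaling, it suffices that $\sum_\iota\|\phi_\iota\|_{B^\sigma}$ and $\|b\|_{\ell^2}$ are polynomial.

\medskip\noindent\textbf{Step 1 (Local coordinates):}
Let $Q=dm+1$. For $s\in\{0,\dots,Q-1\}$, let $I_s=[\frac sQ,\frac{s+1}Q)+\Z$, and let $c_s(y)$ be the largest element of $\frac sQ+\Z$ not exceeding $y$. Smoothing the sawtooth $y-c_s(y)$ inside $I_s$, we obtain a smooth $1$-periodic function $\tau_s$ with $\tau_s(y)=y-c_s(y)$ for $y\notin I_s$ and $\|\tau_s^{(j)}\|_{L^\infty}\le C_jQ^j$. Its Fourier coefficients satisfy $\sum_n(1+|n|)^\sigma|\widehat{\tau_s}(n)|\le K$ for some polynomial $K\ge1$.

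Put $\eta=(2dRK)^{-1}$ and $T_s(x)=R\eta\,(\tau_s(x_j/\eta))_{j=1}^d$. Forming products first and dilating afterwards, we see that the monomials $T_s^\alpha$, $\alpha\in\N_0^d$, satisfy
\[
  \|T_s^\alpha\|_{B^\sigma}\le\eta^{-\sigma}(2d)^{-\alpha_1-\dots-\alpha_d},\qquad\text{so that}\qquad\sum_\alpha\|T_s^\alpha\|_{B^\sigma}\le2\eta^{-\sigma}.
\]

Given the points $x_i$, choose $s$ such that none of the $dm$ numbers $x_{i,j}/\eta$ lies in $I_s$. Then $x_i=z_i+T_s(x_i)/R$, where $z_{i,j}=\eta\,c_s(x_{i,j}/\eta)$. If $z_i\ne z_{i'}$, then $|x_i-x_{i'}|\ge\eta/Q$. Expanding the exponential function gives
\begin{equation}\label{eq:taylor}
  f(x_i)=\sum_\alpha b_\alpha(z_i)\,T_s^\alpha(x_i),\qquad
  b_\alpha(z):=\operatorname{Re}\int e_\xi(z)\frac{(2\pi i\xi/R)^\alpha}{\alpha!}\,dF(\xi).
\end{equation}
Since $\sum_\alpha y^{2\alpha}/(\alpha!)^2\le e^{|y|^2}$, we have $\|(b_\alpha(z))_\alpha\|_{\ell^2}\le e^{2\pi^2}$ for every $z$.

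\medskip\noindent\textbf{Step 2 (Separating directions):}
Let $\vartheta=c_0/(m^2\sqrt d)$ with a small absolute constant $c_0$. For a fixed unit vector $v$ and a uniformly random unit vector $w$, we have $\PP(|\langle w,v\rangle|\le2\vartheta)\le1/(4m^2)$. Draw $\lceil Cm^4d\ln(3/\vartheta)\rceil$ such vectors $w$ independently, and apply Hoeffding's inequality on a $\vartheta$-net of the sphere. We obtain a list $\mathcal W$ of polynomial length such that, for \emph{every} unit vector $v$, at most the fraction $1/(2m^2)$ of its members satisfies $|\langle w,v\rangle|<\vartheta$.

Hence, for any given points, some $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:sep}
  |\langle w,x_i-x_{i'}\rangle|\ge\vartheta\eta/Q=:2h\qquad\text{whenever }z_i\ne z_{i'} .
\end{equation}

\medskip\noindent\textbf{Step 3 (The family):}
Fix $\chi\in C_c^\infty((-1,1))$ with $\sum_{n\in\Z}\chi(\cdot-n)=1$, and define
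\[
  \phi_{s,w,n,\alpha}(x)=\chi\big(\langle w,x\rangle/h-n\big)\,T_s^\alpha(x),
\]
where $0\le s<Q$, $w\in\mathcal W$, $|n|\le1+\sqrt d/h$ and $\alpha\in\N_0^d$. By \eqref{eq:bump} and Step~1, the sum of their norms is polynomial.

Given the points, choose $s$ and $w$ as above. By \eqref{eq:sep}, all points $x_i$ with $\chi(\langle w,x_i\rangle/h-n)\ne0$ have the same $z_i=:z(n)$. At most $2m$ indices $n$ occur in this way. For these, give $\phi_{s,w,n,\alpha}$ the coefficient $b_\alpha(z(n))$, and set all other coefficients to zero. By \eqref{eq:taylor}, this reproduces every value $f(x_i)$, and $\|b\|_{\ell^2}\le\sqrt{2m}\,e^{2\pi^2}$.
\end{proof}

\begin{proposition}\label{prop:bits}
Let $R\ge1$ and $\delta\in(0,1]$. Let $\CalF$ be a finite set of real functions with pairwise $L^2(\Omega)$ distances at least $\delta$, each represented by a measure $F$ on $B(0,R)$ with $[F]_\sigma\le\frac12$. If a randomized algorithm with $m$ samples satisfies $E_2(A)\le\delta/10$, then
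\[
  \ln|\CalF|\le C(\sigma)\,m\,\ln(2dmR/\delta).
\]
\end{proposition}

\begin{proof}
Multiply the family from Lemma~\ref{lem:noise} by $\delta/32$. The bound on the coefficients then becomes $K:=32(2dmR)^{C(\sigma)}/\delta$. Let $\zeta=\sum_\iota g_\iota\phi_\iota$ with independent standard normal $g_\iota$.

For $f\in\CalF$, run the algorithm on $f+\zeta$. With probability at least $\frac34$ we have $\|\zeta\|_{B^\sigma}\le\delta/8$, and then $f+\zeta\in U^\sigma$. For each such $\zeta$, the error is at most $3\delta/10$ with probability at least $\frac23$. Hence the event $\mathcal E_f$ that the output has distance less than $\delta/2$ from $f$ has probability at least $\frac12$. By Fubini's theorem we may fix $\omega$ such that $\sum_f\PP(\mathcal E_f)\ge|\CalF|/2$, where now only $\zeta$ is random.

Let $\Phi(x)=(\phi_\iota(x))_\iota\in\ell^2$. As the algorithm proceeds, we orthonormalize $\Phi(x_1),\Phi(x_2),\dots$ and define numbers $v_i$ as follows.
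\begin{itemize}
\item If $\Phi(x_i)$ is not in the span of its predecessors, let $q_i=\sum_{j\le i}c_{ij}\Phi(x_j)$ be the new unit vector, and put $v_i=\sum_{j\le i}c_{ij}y_j$.
\item Otherwise, Lemma~\ref{lem:noise} shows that $y_i$ is the corresponding linear combination of $y_1,\dots,y_{i-1}$. We let $v_i$ be an auxiliary independent standard normal variable.
\end{itemize}
By induction, $y_1,\dots,y_i$ are measurable functions of $v_1,\dots,v_i$, and these functions do not depend on $f$. The events $\mathcal E_f$ therefore correspond to pairwise disjoint sets of vectors $v\in\R^m$.

Fix $f$. In the first case, $v_i=\mu_i+\sum_\iota g_\iota q_{i,\iota}$ with $\mu_i=\sum_{j\le i}c_{ij}f(x_j)$. Both $\mu_i$ and $q_i$ are determined by $v_1,\dots,v_{i-1}$. By Lemma~\ref{lem:noise}, $|\mu_i|=|\langle b,q_i\rangle|\le K$. The vector $q_i$ is orthogonal to all directions in which $g$ has been observed before. So in both cases, conditionally on $v_1,\dots,v_{i-1}$, the variable $v_i$ is normal with variance $1$ and a mean in $[-K,K]$.

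Thus, for every $f$, the density of $v$ is at most $\prod_i\Psi(v_i)$, where
\[
  \Psi(y)=\sup_{|\mu|\le K}(2\pi)^{-1/2}e^{-(y-\mu)^2/2},\qquad\int_\R\Psi\le1+K .
\]
By disjointness, $|\CalF|/2\le(1+K)^m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $x=(x',x'')\in\R^k\times\R^{d'}$ with $d'=d-k$. Constants may depend on $\sigma,p,k$. By \eqref{eq:bump}, dilating and translating a fixed bump in the variable $x'$ gives $N^k$ functions $\varphi_\nu$ with disjoint supports and
\[
  \|\varphi_\nu\|_{B^\sigma}\le2^{-\sigma},\qquad\|\varphi_\nu\|_{L^p}=\beta\ge cN^{-\sigma-k/p}.
\]
For (a) and (b) we choose a random input in $U^\sigma$. By Fubini's theorem it suffices to bound the average error for each fixed $\omega$.

\medskip\noindent\textbf{Step 1 (Proof of (a)):}
Take the input $\pm\varphi_\nu$, with uniform sign and index. At least half of the supports contain none of the points used by the algorithm on the input $0$. For these $\nu$, it returns the same function for $\varphi_\nu$ and $-\varphi_\nu$. The average error is thus at least $\beta/2$.

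\medskip\noindent\textbf{Step 2 (Proof of (b)):}
Take the input $\varphi_\nu\cdot w_{a,b}$, where $w_{a,b}(x'')=\cos(2\pi\langle a,x''\rangle+b)$. Here $\nu$, the unit vector $a\in\R^{d'}$ and $b\in[0,2\pi]$ are independent and uniform.

Since $m\le d'N^k/4$, at least half of the supports contain at most $d'/2$ sampling points. Fix such a $\nu$, and let $V$ be the span of the components $x''$ of these points. Let $a^*$ arise from $a$ by changing the sign of its component orthogonal to $V$. Then $a^*$ has the same distribution as $a$ and produces the same data. Moreover, $|a-a^*|\le2$ and $\EE|a-a^*|^2\ge2$. Using $|w_{a,b}-w_{a^*,b}|\le2$ and \eqref{eq:Theta}, we get
\begin{align*}
  \EE\|w_{a,b}-w_{a^*,b}\|_{L^p}&\ge\tfrac12\,\EE\|w_{a,b}-w_{a^*,b}\|_{L^2}^2
  =\tfrac12\,\EE\big[1-\Theta(a-a^*)\big]\\
  &\ge\tfrac1{16}\,\EE|a-a^*|^2\ge\tfrac18 .
\end{align*}
By the triangle inequality, the average error for this $\nu$ is at least $\beta/16$. The overall average error is at least $\beta/32$.

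\medskip\noindent\textbf{Step 3 (Proof of (c)):}
Let $\mathcal A$ be a maximal $\frac12$-separated subset of the unit ball of $\R^{d'}$, so that $|\mathcal A|\ge2^{d'}$. Put $s=N^k$ and $R=\sqrt kN+1$. For a word $a=(a_\nu)$ with letters $a_\nu\in\mathcal A$, indexed by $\nu\in\{1,\dots,N\}^k$, define
\[
  f_a(x)=\frac{1}{2s(1+R)^\sigma}\sum_\nu\cos\big(2\pi\langle\nu,x'\rangle+2\pi\langle a_\nu,x''\rangle\big).
\]
This function is represented by a measure on $B(0,R)$ with $[F]_\sigma\le\frac12$. By orthogonality in $x'$ and by \eqref{eq:Theta},
\[
  \|f_a-f_{\widetilde a}\|_{L^2}^2=\frac{\sum_\nu\big(1-\Theta(a_\nu-\widetilde a_\nu)\big)}{4s^2(1+R)^{2\sigma}}
  \ge\frac{\#\{\nu:a_\nu\ne\widetilde a_\nu\}}{32s^2(1+R)^{2\sigma}} .
\]
A Hamming ball of radius $s/2$ contains at most $2^s|\mathcal A|^{s/2}$ words. A greedy choice therefore yields at least $(|\mathcal A|/4)^{s/2}\ge2^{ds/4}$ words with pairwise Hamming distances at least $s/2$. The corresponding functions are $\delta$-separated in $L^2$, with $\delta=c_1N^{-\sigma-k/2}\le1$.

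Suppose that $E_p(A)\le\delta/10$ and $m\le dN^k$. Since $E_2(A)\le E_p(A)$, Proposition~\ref{prop:bits} gives
\[
  dN^k\le Cm\ln(2dmR/\delta)\le C'm\ln(2dN).
\]
For small $c$, this contradicts the assumption on $m$. \hfill$\square$

\appendix
\section{Postponed technical proofs}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:det}}

We combine Maurey's sampling argument (see \cite{Barron93}) with a union bound, as in the margin bounds of \cite{SFBL}. Let $\ell=\ln(ed/\eps)$ and $m=\lceil d\ell^3\eps^{-p}\rceil$. It suffices to reach the error $C\eps$.

Every $r\in2U^1$ has the form $\int\cos(2\pi\langle\xi,\cdot\rangle+b(\xi))\,d|F|(\xi)$ with $[F]_1\le3$. Discard the frequencies with $|\xi|>C/\eps$, and round $\xi$ and $b$ to nets of mesh $c\eps/\sqrt d$. This gives a set $\mathcal D$ of functions bounded by $3$, independent of $r$ and with $\ln|\mathcal D|\le Cd\ell$, whose convex hull approximates every $r\in2U^1$ uniformly within $\eps/8$.

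Consider the levels $t=2^j\eps\le2$, $j\in\N_0$. Let $k_t=\lceil Ct^{-2}\ln(8m)\rceil$, and let $\mathcal D_t$ be the set of averages of $k_t$ elements of $\mathcal D$. A set of volume $\mu$ is missed by $m$ independent uniform points with probability at most $e^{-m\mu}$. By a union bound there are points $x_1,\dots,x_m$ such that, for all $t$ and all $g\in\mathcal D_t$,
\begin{equation}\label{eq:net}
  \max_i|g(x_i)|\le t/2\quad\Longrightarrow\quad\operatorname{vol}\{|g|>t/2\}\le Ck_td\ell/m .
\end{equation}

Let $r\in2U^1$ with $\max_i|r(x_i)|\le\eps/4$. Draw $k_t$ independent elements of $\mathcal D$ according to the convex combination that approximates $r$, and let $g$ be their average. By Hoeffding's inequality, $\PP(|g(x)-r(x)|>t/4)\le1/(4m)$ for each $x$. Hence some $g\in\mathcal D_t$ satisfies $|g-r|\le t/4$ at all $x_i$, and also outside a set of volume $1/m$. By \eqref{eq:net}, $\operatorname{vol}\{|r|>t\}\le Cd\ell^2/(mt^2)$. There are at most $C\ell$ levels and $p\ge2$, so
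\[
  \|r\|_{L^p}^p\le\eps^p+\sum_t(2t)^p\operatorname{vol}\{|r|>t\}\le\eps^p+Cd\ell^3/m\le C\eps^p .
\]

Finally, fix a finite subset of $U^1$ that is an $\eps/4$-net in $C(\Omega)$. Given the values $f(x_i)$, return its first element $\widetilde f$ that matches them within $\eps/4$. The bound above applies to $r=f-\widetilde f$. \hfill$\square$

\end{document}
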